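# Change Point Inference in the Spectral Density of General Time Series Down to the Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a change in the spectral density of a time series can be dated, including changes too small to be estimated themselves. Let $\xi$ be the jump size, $p$ the number of lags that carry it, and $n$ the effective size of a sample of length $T$. The available limit theorem requires $n\xi^2$ to exceed $p^4\log^2T$ by a power of $T$. We construct an estimator with error $O_p\{\xi^{-2}+p/(n\xi^4)\}$ and derive its asymptotic distribution. For an interior change it needs only $n\xi^2/\sqrt p\to\infty$, and a logarithmic factor pays for adaptation to the lag and the location. The results allow nonlinear processes and changes in the innovation variance, under a moment of any order above four. For linear processes whose jump has Sobolev smoothness $s>1/2$, we find the threshold for consistent estimation and, above it, the minimax risk with its exact constant.

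## 1 Introduction

Many signals change their oscillatory behavior while their level stays the same. Examples include brain recordings at the start of a seizure, vibrations of a machine that develops a fault, and seismic traces at the arrival of a wave. In each case it is the spectral density that changes, and one wants both a date and a margin of error. We consider the offline version of this problem, in which the whole record is available and contains one change.

Estimation of spectral changes goes back at least to Picard (1985) and Lavielle and Ludeña (2000). Casini and Perron (2021) treat evolutionary spectra, and Nadin et al. (2026) obtain minimax rates for testing the equality of two spectral densities. Confidence intervals for a break date usually come from the maximizer of a Brownian motion with drift, with the error scaled by the squared jump (Bai, 1997). This approach has been extended to high-dimensional means (Kaul et al., 2021), dependent regressions (Xu et al., 2024) and general moments (Luo et al., 2026).

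The closest work is Mosaferi, Safikhani and Bai (2025), hereafter MSB. They fit AR($p$) approximations on both sides of the change, and obtain the rate $\xi^{-2}$ and a limit law (their Theorems 4.1 and 4.2). They assume geometric mixing and i.i.d. sub-Weibull innovations with a common variance. Their Condition B(b) requires
$$n\xi^2\gtrsim T^{2b}p^4\log^2T\quad\text{for some }b>0. \tag{1}$$

Much weaker signals can be handled when the data are independent vectors. For Gaussian mean changes, the rate $\xi^{-2}+p/(n\xi^4)$ appears in Korostelev and Lepski (2008) and in Fischer and Picard (2020), who also study Sobolev classes up to logarithmic factors. Wang and Shao (2023) give a limit law when the second term dominates. Cho and Li (2025) find a $\sqrt p$ type of detection threshold in regression with independent Gaussian design. These results do not apply to a single time series, where the $p$ coordinates are overlapping lagged products of the same observations.

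In this article we replace (1) by $n\xi^2/\sqrt p\to\infty$ for interior changes, and by $n\xi^2\ge\sqrt p\,\log^4T$ for an adaptive procedure.

- Theorem 4.1 gives the localization rate, and Theorem 4.2 gives a studentized limit law. Both cover variance changes and nonlinear processes, whose Wold innovations are merely uncorrelated.
- Theorem 5.1 shows that the rate cannot be improved, even for Gaussian autoregressions.
- Theorem 5.2 gives the exact minimax risk over Sobolev classes of linear processes. For interior changes, consistent dating is possible exactly when the jump is of larger order than $T^{-2s/(4s+1)}$. The unknown spectra cost nothing exactly when it is of larger order than $T^{-s/(2s+1)}$.

Several ingredients are borrowed. The two-stage plug-in scheme follows Kaul et al. (2021) and MSB. Inner products of separate subsamples are used as in Chen and Qin (2010). Blockwise adaptation is due to Efromovich and Pinsker (1984); see also Cavalier and Tsybakov (2001). The extremal problem in Section 5 is of the kind solved by Pinsker (1980) and Ermakov (1990). The limit experiment and the advantage of Bayes estimators in it come from Ibragimov and Has'minskii (1981). Our moment bounds use the methods of Wu (2005), Liu and Wu (2010) and Móricz (1976).

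Section 2 introduces the model. Sections 3 and 4 construct the preliminary and final estimators. Section 5 establishes optimality, and Section 6 lists open questions. Proofs are in the Supplementary Material.

*Notation.* We write $\|x\|$ and $\|x\|_1$ for the $\ell_2$ and $\ell_1$ norms, and $\|x\|_{(s)}^2=\sum_j(1+|j|)^{2s}x_j^2$. Power series and Fourier series are identified with their coefficients, and $*$ is convolution. The vectors $x_B$ and $x_{<p}$ keep the indicated coordinates of $x$ and set the others to zero. The average of $x_t$ over an integer interval $I$ is $\bar x(I)$, and $[A]_0=A-\mathbb EA$. Limits are taken as $T\to\infty$. Model parameters may depend on $T$, but generic constants $C$ do not.

## 2 Preliminaries and Model Formulation

### 2.1 Preliminaries

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d., and fix $\nu>4$. For a function $S$ of this sequence, $S^{\{k\}}$ is obtained by replacing $\epsilon_k$ with an independent copy.

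**Definition 2.1** (Wu, 2005). A centered sequence $F_t\in L^\nu$ is *causal* if $F_t$ is a function of $\epsilon_t,\epsilon_{t-1},\dots$. For such a sequence, put
$$\omega_i(F)=\sup_t\|F_t-F_t^{\{t-i\}}\|_{L^\nu},\qquad \Theta(F)=\sum_{i\ge0}\omega_i(F),\qquad F_t^{[g]}=\mathbb E(F_t\mid\epsilon_t,\dots,\epsilon_{t-g}).$$

### 2.2 Time series model with a change point

Let $X^{(1)}$ and $X^{(2)}$ be stationary causal processes with autoregressive Wold forms
$$X^{(r)}_t=\sum_{j\ge1}\phi_{r,j}X^{(r)}_{t-j}+\sigma_re^{(r)}_t ,$$
where $e^{(r)}$ is uncorrelated with unit variance. Put $\psi_r(z)=\sigma_r/(1-\sum_j\phi_{r,j}z^j)$, so that the spectral densities are $f_r(\lambda)=|\psi_r(e^{i\lambda})|^2/(2\pi)$.

Let $k^\star$ be the change point, with $r(t)=1$ for $t\le k^\star$ and $r(t)=2$ afterwards. We observe $X_1,\dots,X_T$ from one of two models.

- **Model (L).** Here $e^{(1)}=e^{(2)}=\epsilon$. We have $X_t=X_t^{(1)}$ for $t\le k^\star$, and $X_t=\sum_j\phi_{2,j}X_{t-j}+\sigma_2\epsilon_t$ for $t>k^\star$. The case $\sigma_1=\sigma_2$ is the model in the theorems of MSB.
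- **Model (N).** Here $X_t=X_t^{(r(t))}$, and the two regimes may be nonlinear. They may be dependent or, since $\epsilon_t$ may be a vector, independent.

### 2.3 Definition of the jump size

Put $n_k=k(T-k)/T$, $n=n_{k^\star}$ and $\kappa=\operatorname{Var}\{(e_0^{(1)})^2\}$. For $j\ge1$ let
$$\theta_j=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{f_2(\lambda)}{f_1(\lambda)}\Big)\cos(j\lambda)\,d\lambda .$$
Let $\theta_0$ be the same integral at $j=0$, divided by $\sqrt\kappa$. The jump size is $\xi=\|\theta\|$, and $\xi_p=\|\theta_{<p}\|$. Under Condition A below, $\xi\asymp\|f_1-f_2\|_{L^2}$.

## 3 Construction of a Preliminary Estimator of $k^\star$

The procedure has three inputs: a trimming level $n_0$, a small number $\delta>0$, and a partition of the lags $\{0,\dots,P-1\}$ into $K$ consecutive blocks $B$. Call $p$ a *cut* if $\{0,\dots,p-1\}$ is a nonempty union of blocks. Put $h_0=\lfloor\delta n_0\rfloor$ and $h_k=\lfloor\delta n_k\rfloor$ for $k\ge1$.

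We first whiten the series. Fit an autoregression of order $q=\lfloor h_0^{1/7}\rfloor$ to $X_1,\dots,X_{h_0}$ by the Yule–Walker equations. Put $c=(1,-\hat\phi_1,\dots,-\hat\phi_q)/\hat\sigma$ and $Y=c*X$. Let $\hat\kappa$ be the average of $(Y_t^2-1)^2$ over $q<t\le h_0$. We call $(c,\hat\kappa)$ the *pilot*, and work with
$$V_t=\big(Y_t^2/\sqrt{\hat\kappa},\ Y_tY_{t-1},\ \dots,\ Y_tY_{t-P+1}\big)'.$$

Next we scan a grid. It starts at the smallest $k\ge1$ with $n_k\ge n_0$, and moves from $k$ to $k+h_k$ as long as this inequality holds. For a grid point $k$, with $h=h_k$, define
$$D_{k,i}=\bar V\big((k-(i+1)h,\,k-ih]\big)-\bar V\big((k+ih,\,k+(i+1)h]\big),\qquad S_{k,p}=\frac{h}{\sqrt p}\,\big\langle (D_{k,1})_{<p},\,D_{k,3}\big\rangle .$$
The preliminary estimator $\hat k$ maximizes $\max_pS_{k,p}$ over the grid, where $p$ runs over the cuts.

### 3.1 Theoretical guarantee for the preliminary estimator

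**Condition A** (On the processes). There are constants $M_0$ and $s_0\in(1/2,1)$ such that $\kappa\ge1/M_0$ and, for $r=1,2$:

- in Model (L), $\mathbb E|\epsilon_0|^\nu\le M_0$, $\|\psi_r\|_{(s_0)}\le M_0$ and $\|1/\psi_r\|_{(s_0)}\le M_0$;
- in Model (N), $\omega_i(X^{(r)})\le M_0(1+i)^{-3}$ and $f_r\ge1/M_0$.

**Condition B** (On the signal and the tuning).

(a) $n\ge n_0$, $\delta\to0$ and $KP=o(\delta n_0)$.

(b) Some cut $p$ satisfies $\xi_p\ge\xi/2$ and
$$\frac{n\xi^2}{\sqrt p}\cdot\frac{\delta^2}{K^2\log(T/n_0)}\to\infty .$$

**Remark 1.** Suppose that the mixing and tail assumptions of MSB hold uniformly in $T$, with spectra bounded away from zero. Then the autocovariances decay faster than any power, so $\psi_r$ and $1/\psi_r$ are smooth. Condition A follows, except for the bound on $\kappa$, which only excludes a nearly constant $|\epsilon_t|$. We assume no bound on estimation errors and no lower bound on $\sup|f_1-f_2|$.

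**Remark 2.** Two tunings are of particular interest.

(i) Let $n_0\asymp T$, and use a single block of length $p=o(T)$ with $\xi_p\ge\xi/2$. If $n\xi^2/\sqrt p\to\infty$, Condition B holds when $\delta\to0$ slowly enough.

(ii) The *default tuning* has $\delta=1/\log\log n_0$ and $P=\lfloor n_0^{3/4}\rfloor$, and a block that starts at $j$ ends at $\min\{\lfloor(1+\delta)j\rfloor,P-1\}$. Then $K\le C\delta^{-1}\log n_0$. Condition B holds if $n\ge n_0\to\infty$ and $n\xi^2\gtrsim\sqrt p\log^4T$ for some $p\le P$ with $\xi_p\ge\xi/2$. This $p$ need not be known.

**Theorem 3.1.** *Under Conditions A and B, $\mathbb P(|\hat k-k^\star|<4h_{\hat k})\to1$.*

## 4 Construction of an Optimal Estimator of $k^\star$

When $n\xi^2\ll p$, a direct estimate of the jump is mostly noise. Its direction is still slightly correlated with the jump. We use almost all the data to estimate one direction in each block, and two short segments to measure the signal along these directions.

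**Algorithm 1.** Put $k=\hat k$ and $h=h_k$.

**Step 1.** With $I_-=(2h,k-6h]$ and $I_+=(k+6h,T]$, compute $\hat\theta=\bar V(I_-)-\bar V(I_+)$. Let $\hat U$ be the $P\times K$ matrix with columns
$$\hat u_B=\hat\theta_B\big/\max\big\{\|\hat\theta_B\|,\sqrt{|B|/n_k}\big\}.$$

**Step 2.** With $I_1=(k-5h,k-4h]$ and $I_2=(k+4h,k+5h]$, compute
$$\hat\alpha=\hat U'\{\bar V(I_1)-\bar V(I_2)\},\quad \hat J=\|\hat\alpha\|^2,\quad \hat w=\hat U\hat\alpha,\quad \hat\gamma=\tfrac12\{\bar V(I_1)+\bar V(I_2)\}.$$

**Step 3.** For $|i-k|\le5h$ put $\Lambda(i)=\sum_{k-5h<t\le i}\hat w'(V_t-\hat\gamma)$.

**Output.** The estimators $\tilde k=\arg\max_i\Lambda(i)$ and $\bar k=\sum_i i\,e^{\Lambda(i)}\big/\sum_ie^{\Lambda(i)}$.

### 4.1 Rate of convergence

**Lemma 4.1.** *Under Conditions A and B, $1/\hat J=O_p\{\xi^{-2}+p/(n\xi^4)\}$, and*
$$\max_{|i-k|\le5h}\Big\{\Big|\Lambda(i)-\Lambda(k^\star)+\tfrac12\hat J|i-k^\star|\Big|-\tfrac14\hat J|i-k^\star|\Big\}=O_p(1).$$

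**Theorem 4.1.** *Under Conditions A and B, whether or not $\xi\to0$,*
$$|\tilde k-k^\star|+|\bar k-k^\star|=O_p\Big(\frac1{\xi^2}+\frac p{n\xi^4}\Big).$$

### 4.2 Asymptotic distribution

Let $\gamma_r\in\mathbb R^P$ have coordinates $\int_{-\pi}^\pi|c(e^{i\lambda})|^2f_r(\lambda)\cos(j\lambda)\,d\lambda$, with coordinate $0$ divided by $\sqrt{\hat\kappa}$. The jump after whitening is $\theta^c=\gamma_1-\gamma_2$. By Lemma D.2, $\|\theta^c-\theta_{<P}\|=o_p(\xi)$. The role of the squared jump is taken by
$$J=\sum_B\frac{\|\theta^c_B\|^4}{\|\theta^c_B\|^2+|B|/n}.$$
By the Cauchy–Schwarz inequality,
$$\{1+o_p(1)\}\frac{\xi_p^4}{\xi_p^2+p/n}\le J\le\{1+o_p(1)\}\xi^2. \tag{2}$$
The first relation is an equality when $K=1$.

To studentize, take $\lfloor1/\delta\rfloor$ consecutive batches of length $b=\lfloor\delta h\rfloor$ in $I_r$. Let $\hat\varsigma_r^2$ be $b/\hat J$ times the empirical variance of the batch averages of $\hat w'V_t$.

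**Condition C** (On the asymptotic distribution). $\xi\to0$ and $\xi^2\max_B(|B|-\min B)\to0$.

For the default tuning this says only that $\xi\to0$.

Let $W$ be a two-sided standard Brownian motion. For $\varsigma=(\varsigma_1,\varsigma_2)$ define
$$Z_\varsigma(x)=\begin{cases}\varsigma_1W(x)-|x|/2,&x\le0,\\ \varsigma_2W(x)-x/2,&x>0,\end{cases}\qquad \tilde x_\varsigma=\arg\max_xZ_\varsigma(x),\qquad \bar x_\varsigma=\frac{\int xe^{Z_\varsigma(x)}dx}{\int e^{Z_\varsigma(x)}dx}.$$
We omit the subscript when $\varsigma=(1,1)$. It is known that $\mathbb E\tilde x^2=26$ and $\mathbb E\bar x^2=16\zeta(3)\approx19.23$ (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995).

**Theorem 4.2.** *Under Conditions A–C, $\hat J/J\to1$ in probability and $\hat\varsigma=O_p(1)$. Along any subsequence on which $\hat\varsigma\overset d\to\varsigma$,*
$$\big(\hat J(\tilde k-k^\star),\ \hat J(\bar k-k^\star),\ \hat\varsigma\big)\overset d\to(\tilde x_\varsigma,\ \bar x_\varsigma,\ \varsigma),$$
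*with $W$ independent of $\varsigma$. In Model (L), $\hat\varsigma\to(1,1)$ in probability, and so*
$$\hat J(\tilde k-k^\star)\overset d\to\arg\max_x\{W(x)-|x|/2\}.$$

Let $\hat q_a$ be the $a$-quantile of $\tilde x_\varsigma$ at $\varsigma=\hat\varsigma$; the law is given in Bai (1997). Then
$$\big[\tilde k-\hat q_{1-a/2}/\hat J,\ \tilde k-\hat q_{a/2}/\hat J\big]$$
has asymptotic coverage $1-a$, provided that $\hat\varsigma_1$ and $\hat\varsigma_2$ are bounded away from zero in probability. This is automatic in Model (L).

**Remark 3.** Suppose that $\sigma_1=\sigma_2$, and put $\vartheta=\psi_1/\psi_2-1$. Since $1-f_2/f_1=2\operatorname{Re}\vartheta+O(|\vartheta|^2)$,
$$\xi^2\sim\|\vartheta\|^2=\sigma_1^{-2}\operatorname{Var}\Big\{\sum_j(\phi_{1,j}-\phi_{2,j})X^{(1)}_{t-j}\Big\}.$$
This is the normalization of MSB. If $\xi_p\sim\xi$ and $p=o(n\xi^2)$, then $J\sim\xi^2$ by (2), and in Model (L) we recover their limit law. If instead $\sqrt p\ll n\xi^2\ll p$ and $K=1$, the normalization becomes $n\xi_p^4/p$. The same interval is valid in both ranges and between them.

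## 5 Minimax Optimality

Throughout this section $n_0\le T/5$. For an estimator $\check k$ and a family $\mathcal P$ of models, put
$$R_M(\check k;\mathcal P,J)=\sup_{\mathcal P}\mathbb E\min\{J^2(\check k-k^\star)^2,M\}.$$
For a nonnegative sequence $v$, put $J_v=\sum_{j\ge1}v_j^2/(v_j+1/n_0)$.

**Theorem 5.1.** *Let $p\to\infty$, $v\in[0,\infty)^p$ and $\varrho^2=\sum_jv_j$. Assume that*
$$\max_jv_j=O(\varrho^2/p),\qquad p\varrho^2\to0,\qquad n_0\varrho^2/\sqrt p\to\infty .$$
*Draw $\eta\sim N(0,\operatorname{diag}v)$. Suppose that, with probability tending to one, $\mathcal P$ contains every Gaussian Model (L) with $\sigma_1=\sigma_2=1$, $n\ge n_0$ and $(\phi_1,\phi_2)=((1-\tau)\eta,-\tau\eta)$ for some $\tau\in[0,1]$. Then*
$$\lim_{M\to\infty}\liminf_T\inf_{\check k}R_M(\check k;\mathcal P,J_v)\ge16\zeta(3).$$

Equal variances give $J_v=\varrho^4/(\varrho^2+p/n_0)$ and $\xi/\varrho\to1$. Hence both terms in Theorem 4.1 are unavoidable for Gaussian AR($p$) processes.

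Now fix $s>s_0$ and $L>0$; since $s_0$ is arbitrary, every $s>1/2$ is allowed. Take $M_0$ so large that standard Gaussian white noise satisfies Condition A with strict inequalities. Let $\mathcal P_\rho$ consist of all Models (L) that satisfy Condition A and
$$n\ge n_0,\qquad \xi\ge\rho,\qquad \sum_jj^{2s}\theta_j^2\le L^2 .$$
Only the ratio $f_2/f_1$ is required to have smoothness $s$. Define
$$J^*=\inf\Big\{J_v:\ v_j\ge0,\ \sum_{j\ge1}v_j\ge\rho^2,\ \sum_{j\ge1}j^{2s}v_j\le L^2\Big\}.$$

**Theorem 5.2.** *Let $\rho\to0$ and $n_0\to\infty$. Then $1/J^*\asymp\rho^{-2}+n_0^{-1}\rho^{-4-1/s}$, and $J^*\sim\rho^2$ if and only if $n_0\rho^{2+1/s}\to\infty$. Put $A_T=n_0\rho^{2+1/(2s)}$.*

*(i) If $A_T\to\infty$, then $\lim_{M\to\infty}\liminf_T\inf_{\check k}R_M(\check k;\mathcal P_\rho,J^*)\ge16\zeta(3)$.*

*(ii) If $A_T\ge\log^4T$, the default tuning gives $\limsup_TR_M(\bar k;\mathcal P_\rho,J^*)\le16\zeta(3)$ for every $M$. If $n_0\asymp T$, the same holds whenever $A_T\to\infty$, with a tuning that depends on $(s,L,\rho)$.*

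*(iii) If $A_T=O(1)$, no estimator satisfies $|\check k-k^\star|/n_0\to0$ in probability uniformly over $\mathcal P_\rho$.*

## 6 Discussion and Future Work

A spectral change can be dated, with a valid confidence interval, when it is far too small to be estimated. For interior changes in linear processes, Theorem 5.2 determines the minimax constant for truncated quadratic loss throughout the range in which consistency is possible.

Several questions remain. We have not optimized the factor $\log^4T$ paid for adaptation. For nonlinear processes we give the rate and the limit law, but do not claim an optimal constant. Multiple changes, vector series and the finite-sample choice of $\delta$ are not treated.

# Supplementary Material

Sections A–C prove the results of Sections 3–5. They rely on the auxiliary lemmas in Section D, which can be read first.

Outside the event in Lemma D.2(ii), we replace $c$ by the first $q+1$ coefficients of $1/\psi_1$, and $\hat\kappa$ by $\kappa$. This changes the procedure with vanishing probability. The bounds of that lemma then hold surely, and the pilot is still a function of $(\epsilon_t)_{t\le h_0}$.

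## A Proofs of the Results in Section 3

**Proof of Theorem 3.1.** Since $h_k\ge\delta\min(k,T-k)/4$, the grid has at most $C\delta^{-1}\log(T/n_0)$ points. Fix one of them, and apply Lemma D.3 with $g=\lfloor h/3\rfloor$, so that $P+q+g\le h$. Let $p'$ be any cut.

Consider two cases. If $|k-k^\star|\ge4h$, put $d=0$. If $k\le k^\star<k+h$, put $d=\theta^c_{<p'}$. In both cases
$$(D_{k,i})_{<p'}=d+x_i+y_i,\qquad i=1,3,$$
where $x_i$ comes from the terms $N_t$, and $y_i$ from $\beta_t+\Delta_t$. Given the pilot, $x_1$ and $x_3$ are independent and centered, with covariance at most $(C/h)I$. Also
$$\mathbb E\|y_i\|^2\le Ch^{-2s_0}(1+P/h)\le C/h .$$
Thus $\mathbb E\langle x_1,x_3\rangle^2\le Cp'/h^2$ and $\mathbb E\|x_i\|^2\le Cp'/h$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big|\langle(D_{k,1})_{<p'},D_{k,3}\rangle-\|d\|^2\big|\le C\|d\|h^{-1/2}+C\sqrt{p'}/h .$$

In the first case $\mathbb E|S_{k,p'}|\le C$. The maximum over all such $k$ and all cuts is therefore $O_p\{K\delta^{-1}\log(T/n_0)\}$.

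One grid point falls under the second case. For that point and $p'=p$, we have $\|d\|\ge\xi/3$, $h\sim\delta n$ and $h\xi^2/\sqrt p\to\infty$. Hence $S_{k,p}\ge\delta n\xi^2/(10\sqrt p)$ with probability tending to one. By Condition B(b), this dominates the preceding maximum. ∎

## B Proofs of the Results in Section 4

Call a grid point $k$ a *candidate* if $|k-k^\star|<4h_k$. Candidates satisfy $n_k\sim n$ and $h_k\sim h^\star:=\lfloor\delta n\rfloor$, so their number is bounded. By Theorem 3.1, it suffices to prove each $O_p$ or $o_p$ statement for a nonrandom candidate $k$. We use Lemma D.3 with $g=\lfloor h^\star/3\rfloor$.

Put $\theta^\circ=\theta^c-\bar\beta(I_+)+\bar N(I_-)-\bar N(I_+)$. Build $U=(u_B)$ from $\theta^\circ$ as $\hat U$ is built from $\hat\theta$, and set
$$\alpha=U'\theta^c,\qquad w=U\alpha,\qquad J^\circ=\|\alpha\|^2\le C .$$
These quantities depend only on the $\epsilon_t$ with $t\notin(k-6h,k+5h]$. Lemma D.3(ii) therefore holds conditionally on them for intervals in $(k-5h,k+5h]$. Both $U$ and $\hat U$ have operator norm at most one.

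**Proof of Lemma 4.1.**

*Step 1: the size of $J^\circ$.* Apply the Cauchy–Schwarz inequality to the blocks below $p$:
$$J^\circ\ge\frac{\langle\theta^\circ,\theta^c_{<p}\rangle^2}{\|\theta^\circ_{<p}\|^2+p/n_k}.$$
The inner product is $\|\theta^c_{<p}\|^2+O_p(\xi n^{-1/2})$, and the denominator is $O_p(\xi^2+p/n)$. With Condition B(b), this gives
$$1/J^\circ=O_p\{\xi^{-2}+p/(n\xi^4)\},\qquad K^2/(\delta hJ^\circ)=o_p(1). \tag{B.1}$$

*Step 2: the plug-in errors.* Each coordinate of $\hat\theta-\theta^\circ$ has second moment at most $C/(nh)$. The map $\hat\theta_B\mapsto\hat u_B$ is a rescaled projection onto a ball, with Lipschitz constant $\sqrt{n_k/|B|}$. Hence $\mathbb E\|\hat u_B-u_B\|^2\le C/h$, and $\|\hat U-U\|_{\rm op}=O_p(\sqrt{K/h})$.

With averages taken over $I_r$,
$$\hat U'(\bar V-\gamma_r)=U'\bar N+(\hat U-U)'\bar N+\hat U'(\bar\beta+\bar\Delta).$$
The three terms have orders $\sqrt{K/h}$, $\sqrt{KP}/h$ and $h^{-1/2}$. Therefore $\|\hat\alpha-\alpha\|=O_p(\sqrt{K/h})$. By (B.1),
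$$\hat J/J^\circ=1+o_p(1),\qquad \hat w'(\gamma_r-\hat\gamma)=\{(-1)^{r-1}/2+o_p(1)\}\hat J. \tag{B.2}$$

*Step 3: the partial sums.* We have
$$\hat w'(V_t-\gamma_{r(t)})=w'N_t+(\hat\alpha-\alpha)'U'N_t+\hat\alpha'(\hat U-U)'N_t+\hat w'\Delta_t+\hat w'\beta_t. \tag{B.3}$$
For a scalar or vector sequence $x$, let
$$\|x\|_\sharp=\max_{|i-k|\le5h}\ (1+J^\circ|i-k^\star|)^{-3/4}\,\Big\|\sum_{i\wedge k^\star<t\le i\vee k^\star}x_t\Big\| .$$
Apply Lemma D.3(ii) on the ranges $|i-k^\star|\le2^l/J^\circ$, and sum over $l\ge0$. This gives
$$\|w'N\|_\sharp=O_p(1),\qquad \|U'N\|_\sharp=O_p(\sqrt{K/J^\circ}),\qquad \|N\|_\sharp=O_p(\sqrt{P/J^\circ}).$$

Next apply Lemma D.3(iii) on the $O(\log h)$ ranges $|i-k^\star|\le2^l$. Since $g^{-2s_0}\log h\le C/h$, the partial sums of $\Delta_t$ are $O_p(\sqrt{P/h})\,|i-k^\star|^{1/2}$, uniformly in $i$. Thus $\|\Delta\|_\sharp=O_p\{\sqrt{P/(hJ^\circ)}\}$. Finally, Lemma D.3(i) gives $\|\beta\|_\sharp\le C(J^\circ)^{s_0-1}$.

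The five terms of (B.3) therefore have $\sharp$-norms of orders
$$1,\qquad K/\sqrt{hJ^\circ},\qquad \sqrt{KP/h},\qquad \sqrt{P/h},\qquad (J^\circ)^{s_0-1/2}. \tag{B.4}$$
All are $O_p(1)$. Combine this with (B.2) and the inequality $A(1+x)^{3/4}\le C(1+A^4)+x/8$. ∎

**Proof of Theorem 4.1.** Let $A$ be the maximum in Lemma 4.1. Since $\Lambda(\tilde k)\ge\Lambda(k^\star)$, we have $|\tilde k-k^\star|\le4A/\hat J$. The window contains $[k^\star,k^\star+1/\hat J]$ with probability tending to one. On that event,
$$\sum_i|i-k^\star|e^{\Lambda(i)-\Lambda(k^\star)}\le32e^A/\hat J^2,\qquad \sum_ie^{\Lambda(i)-\Lambda(k^\star)}\ge e^{-A-1}/\hat J .$$
Hence $\bar k-k^\star=O_p(1/\hat J)$ as well. ∎

**Proof of Theorem 4.2.** We approximate $w$ by a vector that is the same for all candidates. Put
$$z=\bar N\big((3h^\star,k^\star-12h^\star]\big)-\bar N\big((k^\star+12h^\star,T]\big).$$
In Steps 1 and 2, expectations are conditional on the pilot, and bounds are uniform in $B$. The intervals defining $z$ differ from $I_\pm$ by $O(\delta n)$ points. Lemma D.3(i) and (ii) thus give
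$$\mathbb E\|\theta^\circ_B-\theta^c_B-z_B\|^2=o(|B|/n). \tag{B.5}$$

*Step 1: the energy of the noise.* We claim that for each $\varepsilon>0$ and all large $T$,
$$\mathbb E\big|\,n\|z_B\|^2-|B|\,\big|\le\varepsilon|B|+C_\varepsilon . \tag{B.6}$$

Consider the mean first. Let $F=(e^{(r)})^{[D]}$, with autocovariances $\gamma_F$. For $j>2D$, the $D$-dependence of $F$ gives $\operatorname{Cov}(F_0F_{-j},F_lF_{l-j})=\gamma_F(l)^2$. Since $e^{(r)}$ is white, (D.2) and Lemma D.2(i) show that $\sum_l\gamma_F(l)^2\to1$ as $D\to\infty$. The reciprocal lengths of the two intervals defining $z$ add up to $\{1+o(1)\}/n$. By Lemma D.3(iv), there is therefore a fixed $D$ such that $|n\mathbb Ez_j^2-1|\le\varepsilon/2$ for $j>2D$ and large $T$. For the other lags, $n\mathbb Ez_j^2\le C$.

For the fluctuation, cut the two intervals into pieces of length between $h^\star$ and $2h^\star$. Then $\sqrt n\,z_B=\sum_ix_i$, where the $x_i$ are centered and 1-dependent. For unit vectors $u$,
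$$\|u'x_i\|_{L^{\nu/2}}^2\le\pi_i,\qquad\text{where}\quad \sum_i\pi_i\le C,\quad \max_i\pi_i\le C\delta .$$

The products $\langle x_i,x_l\rangle$ with $l\ge i+2$ are centered and have variance at most $\pi_i\pi_l|B|$. Two of them are uncorrelated unless $|i-i'|\le1$ and $|l-l'|\le1$. Their sum has variance at most $C|B|$.

The products with $|i-l|\le1$ are finitely dependent, with $L^{\nu/4}$ norm at most $\sqrt{\pi_i\pi_l}\,|B|$. By the von Bahr–Esseen inequality with exponent $\min(2,\nu/4)>1$, their centered sum is $o(|B|)$ in $L^1$. This proves (B.6).

*Step 2: the weights.* Put
$$a_B=\|\theta_B^c\|^2,\quad s_B^2=a_B+\frac{|B|}n,\quad J_B=\frac{a_B^2}{s_B^2},\quad y_B=\frac{\theta^c_B+z_B}{s_B},\quad w^\star=\sum_B\sqrt{J_B}\,y_B .$$
Let $\chi_B=\langle\theta^\circ-\theta^c,\theta^c_B\rangle/\sqrt{a_B}$, with $\chi_B=0$ if $a_B=0$. Then $\mathbb E\chi_B^2\le C/n$, $\mathbb E\|y_B\|^2\le C$, and
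$$\alpha_B=\frac{a_B+\sqrt{a_B}\,\chi_B}{\max\{\|\theta_B^\circ\|,\sqrt{|B|/n_k}\}},\qquad \alpha_B^2\le5J_B+3\chi_B^2 . \tag{B.7}$$
For the inequality, use $\alpha_B^2\le a_B\le2J_B$ when $a_B\ge|B|/n$. Otherwise bound the denominator below by its second entry.

By (2) and Condition B(b), $\delta hJ/K^2\to\infty$. Call $B$ *active* if $nJ_B\ge\sqrt{nJ/K}$. The inactive blocks have $\sum J_B=o(J)$. By (B.7), their contributions to $\|\alpha\|^2$, $\|w\|^2$ and $\|w^\star\|^2$ have expectation $o(J)$.

On active blocks, $ns_B^2\ge na_B\ge nJ_B\to\infty$. Hence (B.6) gives $\mathbb E|\|y_B\|^2-1|\to0$, and (B.5) gives $\theta_B^\circ/s_B-y_B\to0$ in $L^2$. The denominator in (B.7), divided by $s_B$, therefore tends to one in $L^2$. It follows that $u_B-y_B\to0$ in $L^2$ and that $\alpha_B/\sqrt{J_B}\to1$ in probability. The last convergence also holds in $L^2$, by the bound in (B.7). Summing with weights $J_B$ gives
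$$J^\circ/J\to1,\qquad \|w^\star\|^2/J\to1,\qquad \|w-w^\star\|^2/J\to0\quad\text{in probability}. \tag{B.8}$$
In particular, $\hat J/J\to1$.

*Step 3: the local process.* Fix $a\in(1/(2s_0),1)$. Since $\|\theta^c\|_{(s_0)}\le C$, the blocks with $\min B>J^{-a}$ have $\sum J_B\le CJ^{2s_0a}=o(J)$. The other blocks lie below
$$d=\big\lceil2J^{-a}+\max_B(|B|-\min B)\big\rceil .$$
By Condition C and (2), $d\to\infty$ and $dJ\to0$. With the notation of Lemma D.3(iv), put $x_t^{(r)}=(w^\star_{<d})'N_t^{r,d}$.

The last four terms in (B.4) now vanish. By (B.8) and Lemma D.3(ii) and (iv), we may also replace $w'N_t$ by $x_t^{(r(t))}$. This changes the partial sums by $o_p(1)$, uniformly over $|i-k^\star|\le A/J$, for every fixed $A$. The $2d$ terms just after $k^\star$, which Lemma D.3(iv) excludes, contribute only $O_p(\sqrt{dJ})$.

Now condition on the pilot and $z$. They are independent of the $\epsilon_t$ with $|t-k^\star|\le11h^\star$. Each $x^{(r)}$ is then stationary and $2d$-dependent. Write its long-run variance as $J\varsigma_{r,T}^2$. By Lemma D.1, $\varsigma_{r,T}=O_p(1)$. In Model (L), $x^{(r)}$ is a martingale difference sequence with variance $\|w^\star_{<d}\|^2$, so $\varsigma_{r,T}\to1$.

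After $2d$ terms are removed, the sums on the two sides of $k^\star$ are independent. Lemma D.4 and (B.2) show that, along subsequences with $\varsigma_T\overset d\to\varsigma$,
$$\Lambda(k^\star+\lfloor x/J\rfloor)-\Lambda(k^\star)\Rightarrow Z_\varsigma(x)$$
locally uniformly, jointly with $\varsigma_T$, and with $W$ independent of $\varsigma$. The variables $x_t^{(r)}$ do not depend on the candidate, so this also holds for $k=\hat k$.

Lemma 4.1 makes the maximizer tight. It also makes the tails of the two sums defining $\bar k$ uniformly negligible. Since $Z_\varsigma$ has an almost surely unique maximum, the continuous mapping theorem gives the limits of both estimators.

*Step 4: studentization.* It remains to show that $\hat\varsigma_r-\varsigma_{r,T}\to0$. Divide each batch sum of (B.3) by $\sqrt{bJ}$, and take the root mean square over the batches. By Lemma D.3, the second, third and fourth terms have the orders listed in (B.4), and the fifth is $O_p(b^{1/2-s_0})$. As in Step 3, the first term may be replaced by $x_t^{(r)}$.

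Since $bJ\to\infty$, we have $d/b\to0$. The normalized batch sums of $x^{(r)}_t$ are thus conditionally centered and 1-dependent. They have variance $\varsigma_{r,T}^2+o_p(1)$ by Lemma D.4, and bounded moments of order $\nu/2>2$. Their number tends to infinity, so the weak law of large numbers applies to them and to their squares. ∎

## C Proofs of the Results in Section 5

**Proof of Theorem 5.1.** Write $J=J_v$ and $\Sigma=\operatorname{diag}v$. Coordinates with $v_j=0$ are deleted. Since $\varrho^4/(\varrho^2+p/n_0)\le J\le\varrho^2$, the assumptions give
$$n_0J\to\infty,\qquad pJ\to0,\qquad \|v\|=o(J),\qquad p^3=o(n_0^2). \tag{C.1}$$

Fix a finite set $\mathcal X\subset[-A,A]$, and put $m=\lceil A/J\rceil+1$. Let $k_0$ be $m$ plus the smallest $k\ge1$ with $n_k\ge n_0$. Put $\tau=k_0/T$ and $k_x=k_0+\lfloor x/J\rfloor$. For large $T$, every $k_x$ satisfies $n_{k_x}\ge n_0$, and $n_{k_0}\sim n_0$.

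Draw $x$ uniformly from $\mathcal X$, independently of $\eta$, and consider
$$X_t=b_t\,\eta'\mathbf X_t+\epsilon_t,\qquad b_t=1\{t\le k_x\}-\tau,\qquad \mathbf X_t=(X_{t-1},\dots,X_{t-p})'.$$
The loss $\ell_M(y)=\min(y^2,M)$ is bounded and Lipschitz. It therefore suffices to bound the Bayes risk for estimating $x$.

*Step 1: independent pieces.* With probability tending to one, $\|\eta\|_1\le\sqrt p\,\|\eta\|\le2\sqrt p\,\varrho\to0$. Iterating the recursion then shows that $X-\epsilon$ is linear, with coefficients bounded by $\sum_{i\ge1}|\eta|^{*i}$. This holds for any $|b_t|\le1$. In particular, $\Theta(X-\epsilon)\le C\|\eta\|_1$ and $\mathbb E(u'\mathbf X_t)^2\le C\|u\|^2$.

Let $\mathcal W=(k_0-m,k_0+m]$. Set $b_t=0$ on three buffers of length $p$: just before time $1$, just before $\mathcal W$, and just after $\mathcal W$. By the chain rule, the Kullback–Leibler divergence between the original and modified laws is at most $Cp\|\eta\|^2\to0$. We may therefore use the modified model, and also reveal the first buffer.

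Call the observations in $\mathcal W$ and in the buffer before it the *inner data*. Denote the other observations by $O$. Given $\eta$ and $x$, the inner data and $O$ are independent, and the law of $O$ does not involve $x$.

*Step 2: the posterior given $O$.* By conjugacy, $\eta\mid O\sim N(\mu,\Gamma)$, where
$$\Gamma=(\Sigma^{-1}+G)^{-1},\qquad G=\sum_{1\le t\le T,\ t\notin\mathcal W}b_t^2\,\mathbf X_t\mathbf X_t' .$$
The weights $b_t^2$ add up to $n_{k_0}+O(m+p)\sim n_0$. Lemma D.5 gives $\|G-n_0I\|_{\rm op}=o_p(n_0)$.

We have $\|\mu\|^2+\operatorname{tr}\Gamma=\mathbb E(\|\eta\|^2\mid O)=\operatorname{tr}\Sigma+O_p(\|v\|)$. Moreover, for any $n'>0$,
$$\operatorname{tr}\{\Sigma-(\Sigma^{-1}+n'I)^{-1}\}=\sum_j\frac{v_j^2}{v_j+1/n'}.$$
Monotonicity of the matrix inverse and (C.1) now give $\|\mu\|^2/J\to1$ in probability. From here on, fix any sequence of values of $O$ along which these two limits hold.

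*Step 3: replacing the posterior by its mean.* Let $\mathbb P_x$ be the law of the inner data when $\eta=\mu$. Let $\mathbb Q_x$ be their law when $\eta\sim N(\mu,\Gamma)$. Under $\mathbb P_x$, put
$$S=\sum_{t\in\mathcal W}b_t\epsilon_t\mathbf X_t,\qquad H=\sum_{t\in\mathcal W}b_t^2\mathbf X_t\mathbf X_t' .$$
Gaussian integration gives
$$2\log\frac{d\mathbb Q_x}{d\mathbb P_x}=S'(\Gamma^{-1}+H)^{-1}S-\int_0^1\operatorname{tr}\{(\Gamma^{-1}+uH)^{-1}H\}\,du . \tag{C.2}$$
Since $\|\mu\|_1\le\sqrt{2pJ}\to0$ and $m=o(n_0)$, Lemma D.5 gives $\|H\|_{\rm op}=o_p(n_0)$.

Fix $\varepsilon\in(0,1/2)$. With probability tending to one, every matrix $(\Gamma^{-1}+uH)^{-1}$ in (C.2) lies between the diagonal matrices $\Gamma_\pm=\{\Sigma^{-1}+(1\mp\varepsilon)n_0I\}^{-1}$. The absolute value of (C.2) is then at most
$$\max_\pm|S'\Gamma_\pm S-\operatorname{tr}(\Gamma_\pm H)|+\operatorname{tr}\{(\Gamma_+-\Gamma_-)H\}. \tag{C.3}$$
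Direct calculation gives $\operatorname{tr}(\Gamma_+-\Gamma_-)\le C\varepsilon J$ and $\operatorname{tr}\Gamma_\pm^2\le4J/n_0$. Also $\operatorname{Cov}S=\mathbb EH\preceq CmI$. The last term of (C.3) thus has mean at most $C\varepsilon mJ\le C_A\varepsilon$, and $S'\Gamma_\pm S-\operatorname{tr}(\Gamma_\pm H)$ is centered.

Each $S_j$ is a Gaussian quadratic form. Its matrix has operator norm at most $C$ and squared Frobenius norm at most $Cm$. Joint fourth cumulants of such forms are fixed linear combinations of traces of products of four matrices, so they are $O(m)$. Hence
$$\operatorname{Cov}(S_i^2,S_j^2)=2\operatorname{Cov}(S_i,S_j)^2+O(m).$$
Lemma D.1 gives $\operatorname{Var}H_{jj}\le Cm$. Therefore
$$\operatorname{Var}\{S'\Gamma_\pm S-\operatorname{tr}(\Gamma_\pm H)\}\le Cm^2\operatorname{tr}\Gamma_\pm^2+Cm(\operatorname{tr}\Gamma_\pm)^2\le C(m^2+mp)J/n_0\to0 .$$
As $\varepsilon$ is arbitrary, $d\mathbb Q_x/d\mathbb P_x\to1$ in $\mathbb P_x$-probability. The total variation distance between the two laws therefore tends to zero.

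*Step 4: the limit experiment.* Under $\mathbb P_x$,
$$\log\frac{d\mathbb P_y}{d\mathbb P_x}=\operatorname{sign}(y-x)\sum_t\epsilon_t\mu'\mathbf X_t-\frac12\sum_t(\mu'\mathbf X_t)^2,$$
where $t$ runs between $k_x$ and $k_y$. Replacing $\mathbf X_t$ by $(\epsilon_{t-1},\dots,\epsilon_{t-p})'$ changes $\mu'\mathbf X_t$ by $o(\sqrt J)$ in $L^2$, and hence both sums by $o_p(1)$. The second sum then has mean $|y-x|+o(1)$ and variance $O(mpJ^2)=o(1)$. Lemma D.4 applies to the first. The log likelihood ratios thus converge jointly to $Z(y-x)$, $y\in\mathcal X$.

For a probability measure $\Pi$, put $\Psi_M(\Pi)=\min_u\int\ell_M(y-u)\,\Pi(dy)$. The Bayes risk is the expectation of $\Psi_M$ at the posterior. It therefore converges to
$$|\mathcal X|^{-1}\sum_{x\in\mathcal X}\mathbb E\,\Psi_M(\Pi_{\mathcal X-x}),$$
where $\Pi_{\mathcal Y}$ has masses proportional to $e^{Z(y)}$ on $\mathcal Y$.

Take $\mathcal X=\varepsilon\mathbb Z\cap[-A,A]$, and let $A\to\infty$ and then $\varepsilon\to0$. Almost surely, $e^Z$ is continuous and decays exponentially. By bounded convergence, the display tends to $\mathbb E\Psi_M(\Pi)$, where $\Pi$ has density $e^Z/\int e^Z$. As $M\to\infty$, this increases to $\mathbb E\int(y-\bar x)^2\Pi(dy)$.

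By the Cameron–Martin formula, under the measure with density $e^{Z(y)}$ the process $Z(y+\cdot)-Z(y)$ has the law of $Z$. Hence
$$\mathbb E\frac{(y-\bar x)^2e^{Z(y)}}{\int e^Z}=\mathbb E\frac{\bar x^2e^{Z(-y)}}{\int e^Z}.$$
Integrating in $y$ identifies the limit as $\mathbb E\bar x^2=16\zeta(3)$. ∎

**Proof of Theorem 5.2.** Put $p_\rho=(L/\rho)^{1/s}$. Equal $v_j$ on $j\le p_\rho$ with sum $\rho^2$ are feasible. Conversely, for $A>1$, every feasible $v$ has mass at least $(1-A^{-2s})\rho^2$ on $j\le Ap_\rho$. The Cauchy–Schwarz inequality gives
$$\frac{(1-A^{-2s})^2\rho^4}{\rho^2+Ap_\rho/n_0}\le J^*\le\frac{\rho^4}{\rho^2+\lfloor p_\rho\rfloor/n_0}. \tag{C.4}$$
This proves the two opening assertions.

Let $J^*(a,b)$ be the infimum with $(\rho^2,L^2)$ replaced by $(a\rho^2,bL^2)$. Since $J_v$ is convex in $v$, the function $J^*(a,b)/J^*$ is convex. By (C.4) it is bounded on $[1/2,2]^2$, uniformly in $T$. Hence, near $(1,1)$,
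$$|J^*(a,b)/J^*-1|\le C(|a-1|+|b-1|). \tag{C.5}$$

*(i)* Fix a small $\varepsilon>0$. Choose $v$ with
$$\sum_jv_j=(1+2\varepsilon)\rho^2,\qquad \sum_jj^{2s}v_j\le(1-2\varepsilon)L^2,\qquad J_v\le(1+C\varepsilon)J^*.$$
Rearrange it in decreasing order, truncate it at $p=\lceil\varepsilon^{-1/(2s)}p_\rho\rceil$, and average its first $\lfloor(\varepsilon/2)^{1/(2s)}p_\rho\rfloor$ entries. None of these operations increases $J_v$. The resulting $v$ satisfies
$$(1+\varepsilon)\rho^2\le\sum_jv_j\le2\rho^2,\qquad \sum_jj^{2s}v_j\le(1-\varepsilon)L^2,\qquad \max_jv_j\le C_\varepsilon\rho^2/p .$$
It meets the numerical assumptions of Theorem 5.1, because $s>1/2$ and $A_T\to\infty$.

We check that the corresponding models lie in $\mathcal P_\rho$. The variables $\|\eta\|^2/\rho^2$ and $\sum_jj^{2s}\eta_j^2$ have variance $O(1/p)$. Also $\|\eta\|_{(s_0)}\le(1+p)^{s_0}\|\eta\|\to0$ in probability, which gives Condition A. On the unit circle,
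$$1-\frac{f_2}{f_1}=1-\Big|1-\frac{\eta}{1+\tau\eta}\Big|^2=2\operatorname{Re}\eta+R,$$
where $R$ is a series of terms of degree at least two in $\eta$ and its conjugate. By (D.1), $\|R\|_{(s')}\le C\|\eta\|_1\|\eta\|_{(s')}$ for $s'=0$ and $s'=s$, uniformly in $\tau$. Both constraints on $\theta$ thus hold with probability tending to one.

Theorem 5.1 now gives the lower bound $16\zeta(3)/(1+C\varepsilon)^2$. Let $\varepsilon\to0$.

*(ii)* Since $A_T\to\infty$, we have $p_\rho=o(n_0^{2/3})$. For the second assertion, use $\lceil\delta^{-2}\rceil$ blocks of length $\lceil\delta p_\rho\rceil$, with $\delta\to0$ slowly enough. For both tunings, $P/p_\rho\to\infty$, and Condition B holds on $\mathcal P_\rho$ with $p$ the first cut above $2^{1/s}p_\rho$.

Take any sequence of models in $\mathcal P_\rho$, and pass to a subsequence. If $\xi/\rho\to\infty$, Theorem 4.1 and (C.4) give $J^*(\bar k-k^\star)\to0$ in probability. Otherwise $\xi=O(\rho)$, and Condition C holds. For $j\in B$ put
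$$v_{j+1}=(\rho/\xi)^2\min(\|\theta_B\|^2,\|\theta_B^c\|^2)/|B| .$$
Then $J\ge J_v$ and $\sum_jv_j\ge\{1-o(1)\}\rho^2$. Any $i,j$ in the same block satisfy $j+1\le(1+\delta)i+o(p_\rho)$. By Minkowski's inequality,
$$\Big(\sum_jj^{2s}v_j\Big)^{1/(2s)}\le(1+\delta)L^{1/s}+o(p_\rho)\rho^{1/s}=\{1+o(1)\}L^{1/s}.$$
Now (C.5) gives $J\ge\{1-o(1)\}J^*$. By Theorem 4.2, the limiting risk is at most $\mathbb E\bar x^2$.

*(iii)* Suppose that such an estimator exists. Then $\sup_{\mathcal P_\rho}\mathbb P(|\check k-k^\star|>\varepsilon_Tn_0)\to0$ for some $\varepsilon_T\to0$. Increase $\rho$, which shrinks the class, so that $A_T\to\infty$ while $\rho\to0$ and $\varepsilon_TA_T^2\to0$. By (C.4), $n_0J^*\le CA_T^2$. The risk $R_M$ then tends to zero for every $M$, contradicting (i). ∎

## D Auxiliary Lemmas and Their Proofs

Young's inequality and $(1+|\sum_{l\le i}j_l|)^s\le i^s\max_l(1+|j_l|)^s$ give
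$$\|x_1*\dots*x_i\|_{(s)}\le i^s\sum_l\|x_l\|_{(s)}\prod_{l'\ne l}\|x_{l'}\|_1 . \tag{D.1}$$
For $s>1/2$, we also have $\sum_{|j|>u}|x_j|\le Cu^{1/2-s}\|x\|_{(s)}$. On sets bounded in $\|\cdot\|_{(s)}$, convergence in $\ell_2$ therefore implies convergence in $\ell_1$.

The functional $\Theta$ is a seminorm, with $\Theta(x*F)\le\|x\|_1\Theta(F)$ and $\Theta(F^{[g]})\le\Theta(F)$. Decomposing into martingale differences gives, for $l\ge0$,
$$|\operatorname{Cov}(F_t,G_{t+l})|\le\sum_i\omega_i(F)\omega_{i+l}(G),\qquad \Theta(F-F^{[g]})\le2\sum_i\min\Big\{\omega_i(F),\sum_{j>g}\omega_j(F)\Big\}. \tag{D.2}$$

**Lemma D.1.** *For causal $F$ and $G$, a finitely supported $w$, and an interval $I$,*
$$\Big\|\max_{I'\subset I}\Big|\sum_{t\in I'}\sum_jw_j[F_tG_{t-j}]_0\Big|\,\Big\|_{L^{\nu/2}}\le C\,\Theta(F)\Theta(G)\|w\|\sqrt{|I|},$$
*where $I'$ runs over subintervals.*

*Proof.* For $a\ge2$, the inequalities of Burkholder, Minkowski and Jensen give
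$$\|S-\mathbb ES\|_{L^a}^2\le C\sum_k\|S-S^{\{k\}}\|_{L^a}^2 . \tag{D.3}$$
With Young's inequality, this yields $\|\sum_tx_tF_t\|_{L^\nu}\le C\Theta(F)\|x\|$.

Now take $S=\sum_{t\in I}\sum_uw_{t-u}F_tG_u$. Replace $\epsilon_k$ first in $F$ and then in $G$. By Hölder's inequality,
$$\|S-S^{\{k\}}\|_{L^{\nu/2}}\le C\Theta(G)\|w\|\sum_{t\in I}\omega_{t-k}(F)+C\Theta(F)\sum_u\omega_{u-k}(G)\Big(\sum_{t\in I}w_{t-u}^2\Big)^{1/2}.$$
Young's inequality and (D.3) give the bound without the maximum.

Every subinterval is a union of at most two dyadic intervals of each length $2^l$. Passing to the maximum therefore replaces $\sqrt{|I|}$ by at most $2\sum_{2^l\le|I|}(|I|2^{-l})^{2/\nu}2^{l/2}$. Since $\nu>4$, this is at most $C\sqrt{|I|}$. ∎

**Lemma D.2.** *Assume Conditions A and B(a). Put $\bar s=s_0$ in Model (L) and $\bar s=2$ in Model (N).*

*(i) $\|\psi_r^{\pm1}\|_{(\bar s)}\le C$, and $\|\omega(F)\|_{(s_0)}\le C$ for $F=X$, $X^{(r)}$ and $e^{(r)}$.*

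*(ii) For some nonrandom $\varepsilon_T\to0$, with probability tending to one,*
$$\|c\|_{(\bar s)}\le C,\qquad \|c-1/\psi_1\|_1+|\hat\kappa-\kappa|\le\varepsilon_T .$$
*On this event, $\|\theta^c-\theta_{<P}\|=o(\xi)$ and $\|\theta^c\|_{(s_0)}\le C$.*

*(iii) If $\xi\to0$, then $\|1/\psi_1-1/\psi_2\|_1\to0$, and in Model (L) also $\Theta(X-X^{(2)})\to0$.*

*Proof.* (i) In Model (N), the autocovariances are $O(j^{-3})$ by (D.2), so $\|f_r\|_{(2)}\le C$. By the chain rule, the same bound holds for $\log f_r$. It then holds for its analytic part and for $\psi_r^{\pm1}$.

In Model (L), put $\vartheta=\psi_1/\psi_2-1$. Applying the filter $1/\psi_2$ to $X$ shows that
$$X=\psi_2*u,\qquad u_t=\epsilon_t+1\{t\le k^\star\}(\vartheta*\epsilon)_t . \tag{D.4}$$
So $X$ is linear, with coefficients bounded by $|\psi_2|+|\psi_2|*|\vartheta|$. In both models the bounds on $\omega$ follow from (D.1).

(ii) Put $a=\sigma_1/\psi_1$. The population Yule–Walker filter minimizes
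$$\int|y|^2f_1=\sigma_1^2+\int|y-a|^2f_1$$
over polynomials $y$ of degree at most $q$ with $y(0)=1$. The density $f_1$ is bounded above and below. Comparing with the truncation of $a$ shows that the minimizer is within $Cq^{-\bar s}$ of $a$ in $\ell_2$, and that the minimum is $\sigma_1^2+O(q^{-2\bar s})$.

By Lemma D.1, the sample Yule–Walker matrix and vector have errors $O_p(qh_0^{-1/2})=o_p(q^{-2})$. The population matrix has a bounded inverse. Thus $\|c-1/\psi_1\|\le Cq^{-\bar s}$ with probability tending to one. Since $c$ has degree $q$, both claims on $c$ follow.

By Minkowski's inequality, the average of $(Y_t-e_t^{(1)})^4$ over $q<t\le h_0$ is $o_p(1)$. The sequence $e^{(1)}$ is uniformly approximable in $L^\nu$ by finitely dependent sequences. Its second and fourth powers therefore obey the law of large numbers, and $\hat\kappa-\kappa=o_p(1)$.

Finally, $2\pi|c|^2(f_1-f_2)=|c\psi_1|^2(1-f_2/f_1)$, and $c\psi_1\to1$ uniformly. Parseval's identity and (D.1) give the claims on $\theta^c$.

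(iii) The function $\log(\psi_1/\psi_2)$ is analytic in the disc and real at zero. Its real part on the circle is $\frac12\log(f_1/f_2)$, which is bounded and has $L^2$ norm at most $C\xi$. The function itself thus has $L^2$ norm at most $C\xi$, and so $\|\psi_1/\psi_2-1\|\le C\xi$. Hence $\|\psi_1/\psi_2-1\|_1\to0$. Both claims follow, the second by (D.4). ∎

**Lemma D.3.** *Assume Conditions A and B(a), and let $g\ge h_0/4$. For $t>h_0+P+q+g$ we can write*
$$V_t=\gamma_{r(t)}+\beta_t+N_t+\Delta_t$$
*so that the following hold for intervals $I$ in this range.*

*(i) $\beta_t$ is a function of the pilot. It vanishes for $t\le k^\star$, and $\|\beta_t\|\le C(t-k^\star)^{-s_0}$ for $t>k^\star$. In particular, $\|\bar\beta(I)\|\le C|I|^{-s_0}$.*

*(ii) $N_t$ is a function of the pilot and of $\epsilon_{t-P-q-g},\dots,\epsilon_t$. Given the pilot it is centered, and for fixed $w$,*
$$\Big\|\max_{I'\subset I}\Big|\sum_{t\in I'}w'N_t\Big|\,\Big\|_{L^{\nu/2}}\le C\|w\|\sqrt{|I|}.$$

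*(iii) For each coordinate $j$, $\mathbb E\max_{I'\subset I}(\sum_{t\in I'}\Delta_{t,j})^2\le C|I|g^{-2s_0}$.*

*(iv) Suppose that $\xi\to0$ and $D\le g$. Let $N_t^{r,D}$ be the centered version of $V_t$ computed from $(e^{(r)})^{[D]}$ and $\kappa$ in place of $Y$ and $\hat\kappa$. Let $w=w_{<d}$. Let $I$ lie in $(-\infty,k^\star]$ if $r=1$, and in $(k^\star+d+D,T]$ if $r=2$. Then the bound in (ii) holds for $N_t-N_t^{r,D}$, with a constant that tends to zero as $D,T\to\infty$.*

*Proof.* We omit the bounded factor $\hat\kappa^{-1/2}$ in coordinate $0$. Define
$$(\gamma_{r(t)}+\beta_t)_j=\sum_{i,l}c_ic_l\,\mathbb E(X_{t-i}X_{t-j-l}),\qquad N_{t,j}=\sum_{i,l}c_ic_l\,[X^{[g]}_{t-i}X^{[g]}_{t-j-l}]_0,$$
and let $\Delta_t$ be the remainder. Part (ii) is Lemma D.1.

(i) Consider Model (L), and let $y$ be the Fourier coefficients of $f_1/f_2-1$. In (D.4),
$$\mathbb Eu_tu_{t'}=1\{t=t'\}+1\{t\vee t'\le k^\star\}\,y_{t-t'} .$$
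With $a=c*\psi_2$, this gives $|\beta_{t,j}|\le\sum_{i\ge t-k^\star}\sum_l|a_ia_ly_{j+l-i}|$ for $t>k^\star$. By Young's inequality,
$$\|\beta_t\|\le\Big(\sum_{i\ge t-k^\star}a_i^2\Big)^{1/2}\|a\|_1\|y\|_1\le C(t-k^\star)^{-s_0}.$$

In Model (N), $\mathbb EX_tX_{t'}-\mathbb EX_t^{(2)}X_{t'}^{(2)}$ vanishes unless $t\wedge t'\le k^\star$. By (D.2) it is $O\{(1+|t-t'|)^{-3}\}$. Its $\ell_2$ norm in $t'$ is thus $O\{(1+(t-k^\star)_+)^{-5/2}\}$. Convolving with $c$ and using $\|c\|_{(2)}\le C$ gives $\|\beta_t\|\le C(t-k^\star)^{-3/2}$.

(iii) Put $R=X-X^{[g]}$, and let $G$ be $X$ or $X^{[g]}$. We claim that for every $j\in\mathbb Z$,
$$\Big\|\max_{I'\subset I}\Big|\sum_{t\in I'}[R_tG_{t-j}]_0\Big|\,\Big\|_{L^{\nu/2}}\le Cg^{-s_0}\sqrt{|I|}. \tag{D.5}$$
In Model (N), (D.2) gives $\Theta(R)\le C/g$, and Lemma D.1 applies.

In Model (L), the sum over $I$ is a centered quadratic form with matrix $\mathsf R'\mathsf G$. Here the rows of $\mathsf R$ and $\mathsf G$ hold the coefficients of $R_t$ and $G_{t-j}$ for $t\in I$. We have $\|\mathsf R\|_F\le Cg^{-s_0}\sqrt{|I|}$, and $\|\mathsf G\|_{\rm op}\le C$ by Schur's test. By (D.3), the $L^{\nu/2}$ norm of a centered quadratic form is at most $C$ times its Frobenius norm. The dyadic argument of Lemma D.1 then gives (D.5).

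The coefficients $c_i$ are random. However, for any array $A_{il}$,
$$\Big(\sum_{i,l}c_ic_lA_{il}\Big)^2\le\|c\|_{(s_0)}^4\sum_{i,l}(1+i)^{-2s_0}(1+l)^{-2s_0}A_{il}^2 .$$
The weights are summable, so (iii) follows from (D.5).

(iv) Make three successive replacements. First truncate $c$ after lag $D$; the summands then involve observations from one regime only. Next replace $X$ by $X^{(r)}$. This changes nothing except in Model (L) with $r=2$, where Lemma D.2(iii) applies. Finally replace the filtered series by $(e^{(r)})^{[D]}$, and $\hat\kappa$ by $\kappa$.

By (D.2) and Lemma D.2, each replacement changes the series by an amount whose $\Theta$-seminorm tends to zero. Bilinearity and Lemma D.1 complete the proof. ∎

**Lemma D.4.** *For each $T$, let $x_t$ be centered, stationary and $d$-dependent, with $d\ge1$ and long-run variance $J\varsigma_T^2$. Suppose that $dJ\to0$ and that $\|\max_{i\le m}|\sum_{t=1}^ix_t|\|_{L^{\nu/2}}\le C\sqrt{Jm}$ for all $m$. Then, for $m\ge d$,*
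$$\operatorname{Var}\sum_{t=1}^mx_t=mJ\{\varsigma_T^2+O(d/m)\}.$$
*If $\varsigma_T\to\varsigma$, then $\sum_{1\le t\le y/J}x_t\Rightarrow\varsigma W(y)$ locally uniformly in $y\ge0$.*

*Proof.* The difference $\operatorname{Var}(\sum_{t=1}^mx_t)-mJ\varsigma_T^2$ is constant for $m\ge d$, and it is $O(dJ)$ at $m=d$. This proves the first claim.

For the second, take blocks of length $m$, with $d\ll m\ll1/J$, separated by gaps of length $d$. On a bounded range of $y$, the gap sums are independent with total variance $O(d/m)$. They are negligible by Kolmogorov's inequality. The moments of order $\nu/2$ of the maxima within blocks and gaps add up to $O\{(mJ)^{\nu/4-1}\}=o(1)$. These maxima are therefore negligible, and the independent block sums satisfy Lyapunov's condition. The invariance principle for triangular arrays applies. ∎

**Lemma D.5.** *Let $\epsilon$ be standard Gaussian, and let $X$ be linear in $\epsilon$ with $\Theta(X-\epsilon)\to0$. Let $\pi_t\in[0,1]$ be a step function with a bounded number of steps and $\sum_t\pi_t\le Cn_0$. If $p^3=o(n_0^2)$ and $\mathbf X_t=(X_{t-1},\dots,X_{t-p})'$, then*
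$$\Big\|\sum_t\pi_t(\mathbf X_t\mathbf X_t'-I)\Big\|_{\rm op}=o_p(n_0).$$

*Proof.* By (D.2), $\|\mathbb E\mathbf X_t\mathbf X_t'-I\|_{\rm op}\to0$ uniformly in $t$. It remains to treat the centered matrix.

Its $(i,l)$ entry is $\sum_t\pi_{t+i\wedge l}[X_tX_{t-|i-l|}]_0$. Put $A_j=\sum_t\pi_t[X_tX_{t-|j|}]_0$. By Lemma D.1, the entry differs from $A_{i-l}$ by a variable with second moment $O(p)$. These differences have total Frobenius norm $O_p(p^{3/2})=o_p(n_0)$.

The Toeplitz matrix $(A_{i-l})$ has norm at most $\sup_\lambda|Q(\lambda)|$, where $Q(\lambda)=\sum_{|j|<p}A_je^{ij\lambda}$. Lemma D.1 gives $\mathbb EQ(\lambda)^2\le Cpn_0$. As $Q(\lambda)$ is a centered Gaussian quadratic form, $\mathbb EQ(\lambda)^4\le Cp^2n_0^2$. The polynomial $Q^2$ has at most $4p$ coefficients, so $\sup Q^4\le Cp\int Q^4$. Hence $\mathbb E\sup Q^4\le Cp^3n_0^2=o(n_0^4)$. ∎
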